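\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{lma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{Def}{Definition}
\newtheorem*{auxthm}{Auxiliary Theorem}
\newtheorem*{Mthm}{Main Theorem}

\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{A short proof of the Jang--Lee existence theorem\\
for large production economies\\ with price dependent preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Jang and Lee obtained a competitive equilibrium with free disposal for a production economy with a saturated measure space of agents and non-convex, price dependent preferences. Their commodity space is an ordered separable Banach space whose positive cone has an interior point, and their assumptions include weakly compact consumption and production sets, continuous utilities, and conditions on survival and satiation. We give a short proof under the same assumptions. Ky Fan's inequality yields the price, and repeated bisection of the agents' choice sets yields the allocation. The proof needs no approximating economies, no integrals of correspondences, and no infinite dimensional version of Lyapunov's theorem or Fatou's lemma.

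\vspace{5mm}
\noindent
\textbf{JEL Classification Numbers:} C62, D51.

\vspace{5mm}
\noindent
\textbf{Keywords:} Competitive equilibrium, Saturated measure space, Price dependent preferences, Ky Fan's inequality, Bisection
\end{abstract}

\section{Introduction}

The aim of this paper is to give a short and self-contained proof of the equilibrium existence theorem of Jang and Lee \cite{jl}. That theorem descends from the work of Aumann \cite{aumann}, who showed that an exchange economy with finitely many goods and an atomless space of agents needs no convexity of preferences to have an equilibrium. Hildenbrand \cite{hildenbrand} added production, and Greenberg et al.\ \cite{gsw} let preferences depend on prices.

Khan and Yannelis \cite{ky} took the commodity space to be an ordered separable Banach space whose positive cone has an interior point, with weakly compact consumption sets and convex preferences. Podczeck \cite{pod1997} and Martins-da-Rocha \cite{mdr} admitted non-convex preferences in this setting by strengthening atomlessness. The strengthening now in common use is saturation. On a saturated space, an integrably bounded measurable correspondence with weakly compact values in a separable Banach space has a convex and weakly compact integral (Podczeck \cite{pod2008}, Sun and Yannelis \cite{sy}). There are also Banach space versions of Lyapunov's theorem \cite{gp,ks2013} and of the exact Fatou lemma \cite{ks2014}.

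The earlier existence proofs for saturated economies are built on these results. For exchange economies with preferences independent of prices, Lee \cite{lee} uses the convexity of aggregate demand, while Khan and Sagara either purify an equilibrium in lotteries \cite{ks2016} or apply the exact Fatou lemma to finite dimensional approximations \cite{ks2017}. Jang and Lee \cite{jl}, who allow production and price dependence, use all three results. They solve a three-person game to handle norm compact consumption and production sets, and then pass to the limit along truncated economies.

In this paper we use none of the three, and work with real-valued integrals instead. For two prices \(p\) and \(q\), let \(\phi(p,q)\) be the integral over agents of the least \(q\)-value of their excess demand at \(p\). The ordinary Fatou lemma and Ky Fan's inequality give a price \(p\) with \(\phi(p,q)\leq 0\) for all \(q\). We then cut each agent's set of choices in two, and show that one half can be assigned to each agent so that all these inequalities survive. This is the only use of saturation, and only its definition is needed. Repeating the cut leaves each agent with a single choice, and the inequalities then say that these choices are feasible.

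Several ingredients are borrowed. The enlarged demand set, which avoids the joint discontinuity of \((p,x)\mapsto p\cdot x\), is a device of Podczeck \cite{pod1997}, also used in \cite{ks2016,lee}. These papers are the closest to ours. Finding the price by Fan's inequality is a familiar route to the Gale--Nikaido--Debreu lemma; see Aubin \cite{aubin}, and Yannelis \cite{yannelis} for that lemma in infinite dimensions. The extreme point argument in Lemma \ref{split} is that of Lindenstrauss \cite{lindenstrauss}, extended to infinitely many functions by Kingman and Robertson \cite{kr}; for its connection with saturation see \cite{gp,ks2013}. Shrinking a correspondence to a function is the usual way to construct measurable selections \cite{cv}, and the closing budget argument is as in \cite{jl}. Our contribution is to run the shrinking subject to scalar inequalities, by means of the minimax theorem. This replaces the integration theory of correspondences altogether.

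Section 2 fixes notation and states the classical results we quote. Section 3 recalls the model. Section 4 states the main theorem and an auxiliary selection theorem, and proves two lemmas. The two theorems are proved in Sections 5 and 6, and Section 7 closes with remarks.

\section{Notation and Definitions}

Throughout, \((T,\mathcal T,\mu)\) is a complete probability space. For \(A\in\mathcal T\), the space of real integrable functions on \(A\) is written \(L^1_A(\mu)\).

\begin{Def}
The space \((T,\mathcal T,\mu)\) is saturated if there is no \(A\in\mathcal T\) of positive measure for which \(L^1_A(\mu)\) is separable.
\end{Def}

Let \(Z\) be a separable Banach space. Its norm and weak topologies generate the same Borel \(\sigma\)-algebra \(\mathcal B(Z)\), which is countably generated. Integrals of \(Z\)-valued functions are Bochner integrals. A correspondence \(F:T\to 2^Z\) has a \emph{measurable graph} if \(\{(t,z):z\in F(t)\}\in\mathcal T\otimes\mathcal B(Z)\). It is \emph{integrably bounded} if \(\sup\{\norm z:z\in F(t)\}\) is dominated almost everywhere by an integrable function.

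Besides elementary integration theory and the theorems of Hahn--Banach, Alaoglu and Krein--Milman, we quote the following two facts. Neither involves saturation.

\begin{fact}[Castaing representation; Theorem III.30 in \cite{cv}]\label{castaing}
If \(F:T\to 2^Z\) has a measurable graph and non-empty closed values, there are measurable functions \(z_k:T\to Z\), \(k\in\mathbb N\), such that \(F(t)\) is the norm closure of \(\{z_k(t):k\in\mathbb N\}\) for every \(t\).
\end{fact}

In this situation, let \(u\) be a measurable real function on the graph of \(F\) with each \(u(t,\cdot)\) continuous. Then
\begin{equation}\label{inf}
\inf_{z\in F(t)}u(t,z)=\inf_{k}u(t,z_k(t)),
\end{equation}
so the infimum is measurable in \(t\). The same holds for the supremum.

\begin{fact}[Fan]\label{fan}
Let \(C\) be a non-empty compact convex subset of a Hausdorff topological vector space and \(Q\) a non-empty convex set. Let \(\phi:C\times Q\to\mathbb R\) be lower semicontinuous in its first variable and concave in its second. In each of the following cases there is \(c^*\in C\) with \(\phi(c^*,q)\leq 0\) for all \(q\in Q\).
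\begin{itemize}
\item[(a)] (Fan's inequality \cite{fan1972}.) \(C=Q\), and \(\phi(q,q)\leq 0\) for all \(q\).
\item[(b)] (Minimax theorem \cite{fan1953}.) \(\phi\) is convex in its first variable, and for each \(q\in Q\) there is \(c\in C\) with \(\phi(c,q)\leq 0\).
\end{itemize}
\end{fact}

\section{The Model}

The model is that of \cite{jl}. The space of agents \((T,\mathcal T,\mu)\) is saturated. Commodity bundles lie in an ordered separable Banach space \(E\), whose positive cone \(E_+\neq E\) is closed and has an interior point \(v\). With \(E_+^*\) denoting the dual cone, prices range over the convex set
\[
\Delta=\{p\in E^*_+:p\cdot v=1\},
\]
which always carries the weak* topology.

If \(E_+\) contains the ball of radius \(\rho>0\) about \(u\), then \(p\cdot u\geq\rho\norm p\) for all \(p\in E^*_+\). Hence a non-zero \(p\in E_+^*\) is strictly positive on the interior of \(E_+\), and is a positive multiple of an element of \(\Delta\). Also \(\Delta\) is bounded and weak* closed, so it is compact and, as \(E\) is separable, metrizable. Separating points from the closed cone \(E_+\) shows that \(\Delta\neq\emptyset\) and that, for \(z\in E\),
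\begin{equation}\label{order}
z\leq 0\quad\Longleftrightarrow\quad q\cdot z\leq 0\ \text{ for all } q\in\Delta.
\end{equation}

In the economy \(\mathcal E\), agent \(t\) has a consumption set \(X(t)\subset E_+\), a production set \(Y(t)\subset E\), a utility function \(U_t:X(t)\times\Delta\to\mathbb R\), and an endowment \(e(t)\in X(t)\). The function \(e\) is integrable. The agent's wealth and budget set at \(p\in\Delta\) are
\[
w(t,p)=p\cdot e(t)+\max p\cdot Y(t),\qquad
B(t,p)=\{x\in X(t):p\cdot x\leq w(t,p)\}.
\]
A \emph{competitive equilibrium} consists of \(p\in\Delta\) and integrable selections \(f\) of \(X\) and \(g\) of \(Y\) such that
\begin{enumerate}
\item \(p\cdot f(t)\leq p\cdot e(t)+p\cdot g(t)\) for almost every \(t\);
\item \(\int_T f\,d\mu\leq\int_T e\,d\mu+\int_T g\,d\mu\);
\item for almost every \(t\), each \(x\in X(t)\) with \(U_t(x,p)>U_t(f(t),p)\) satisfies \(p\cdot x>p\cdot e(t)+p\cdot g(t)\);
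\item \(p\cdot g(t)=\max p\cdot Y(t)\) for almost every \(t\).
\end{enumerate}

The assumptions are numbered as in \cite{jl}. Those that mention an agent \(t\) are imposed on every agent.

\begin{itemize}
\item[A.1] \(X\) is integrably bounded, with non-empty, convex, weakly compact values.
\item[A.2] \(Y\) is integrably bounded, with non-empty, weakly compact values.
\item[A.3] For some \(\eta(t)\in X(t)\), the vector \(e(t)-\eta(t)\) is a norm interior point of \(E_+\).
\item[A.4] (i) \(U_t\) is continuous on \(X(t)\times\Delta\) when \(X(t)\) has the weak topology.
(ii) Let \(p\in\Delta\) and \(x\in X(t)\). If \(x\) maximizes \(U_t(\cdot,p)\) on \(X(t)\), then \(x\geq e(t)+y\) for all \(y\in Y(t)\). Otherwise \(x\) is in the weak closure of \(\{x'\in X(t):U_t(x',p)>U_t(x,p)\}\).
\item[A.5] The map \((t,x,p)\mapsto U_t(x,p)\) is measurable for the product of \(\mathcal T\), \(\mathcal B(E)\) and the weak* Borel \(\sigma\)-algebra.
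\item[A.6] The graph of \(X\) is measurable.
\item[A.7] The graph of \(Y\) is measurable.
\item[A.8] \(Y(t)\) contains the origin.
\end{itemize}

\section{Results}

We prove the following theorem of Jang and Lee.

\begin{Mthm}
Under A.1--A.8, the economy \(\mathcal E\) of Section 3 has a competitive equilibrium.
\end{Mthm}

The proof rests on one notion.

\begin{Def}
A \emph{menu} is a correspondence \(F:T\to 2^{E\times E}\) with a measurable graph such that each \(F(t)\) is a non-empty weakly compact subset of \(X(t)\times Y(t)\). For \(q\in\Delta\), put
\[
m_F(t,q)=\min_{(x,y)\in F(t)}q\cdot(x-e(t)-y).
\]
The menu is \emph{admissible} if \(\int_T m_F(t,q)\,d\mu\leq 0\) for every \(q\in\Delta\).
\end{Def}

The function \(m_F\) is concave in \(q\), being a minimum of linear functions, and it is measurable in \(t\) by \eqref{inf}. Since \(\Delta\) is bounded, A.1 and A.2 provide an integrable function \(h\) such that, for \(t\) outside a fixed null set,
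\begin{equation}\label{bound}
|m_F(t,q)|\leq h(t)\quad\text{for all menus } F \text{ and all } q\in\Delta.
\end{equation}

Admissibility says that at each price separately, the agents can choose from the menu so that their total excess demand has non-positive value. The auxiliary result says that one choice then works for all prices at once.

\begin{auxthm}
In the model of Section 3, assume A.1 and A.2. Then every admissible menu has an integrable selection \((f,g)\) with \(\int_T (f-e-g)\,d\mu\leq 0\).
\end{auxthm}

It is proved by iterating the next lemma.

\begin{lma}\label{split}
Assume A.1 and A.2. Let \(F,F',F''\) be menus with \(F(t)=F'(t)\cup F''(t)\) for all \(t\). If \(F\) is admissible, there is \(S\in\mathcal T\) such that the menu equal to \(F'\) on \(S\) and to \(F''\) on \(T\setminus S\) is admissible.
\end{lma}

\begin{proof}
Write \(a_q=m_{F'}(\cdot,q)\) and \(b_q=m_{F''}(\cdot,q)\). The set \(C=\{\lambda\in L^\infty(\mu):0\leq\lambda\leq 1\}\) is convex and weak* compact. On \(C\times\Delta\) define
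\[
\psi(\lambda,q)=\int_T\bigl(\lambda a_q+(1-\lambda)b_q\bigr)\,d\mu .
\]
This is affine and weak* continuous in \(\lambda\), and concave in \(q\). For a given \(q\), the indicator function \(\lambda\) of \(\{a_q\leq b_q\}\) gives \(\psi(\lambda,q)=\int_T m_F(t,q)\,d\mu\leq 0\). By Fact \ref{fan}(b), the compact convex set
\[
C_0=\{\lambda\in C:\psi(\lambda,q)\leq 0\text{ for all }q\in\Delta\}
\]
is non-empty. By the Krein--Milman theorem it has an extreme point \(\lambda\). It suffices to show that \(\lambda\) is the indicator function of a set \(S\).

If it is not, then \(A=\{\varepsilon\leq\lambda\leq 1-\varepsilon\}\) has positive measure for some \(\varepsilon>0\). Let \(\mathcal G\) be the \(\sigma\)-algebra generated by \(e\) and by Castaing representations of \(F'\) and \(F''\). It is countably generated, so \(L^1(T,\mathcal G,\mu)\) is separable. By \eqref{inf} this space contains every \(a_q\) and \(b_q\). The restrictions to \(A\) of the functions \(a_q-b_q\) therefore span a separable subspace of \(L^1_A(\mu)\), which by saturation is not dense. The Hahn--Banach theorem gives a non-zero \(\alpha\in L^\infty(\mu)\), vanishing off \(A\), with
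\[
\int_T\alpha\,(a_q-b_q)\,d\mu=0\quad\text{for all }q\in\Delta .
\]
Scale \(\alpha\) so that \(|\alpha|\leq\varepsilon\). Then \(\lambda+\alpha\) and \(\lambda-\alpha\) both lie in \(C_0\), which contradicts the extremality of \(\lambda\).
\end{proof}

The menus that we need come from the \emph{enlarged demand set}
\[
D(t,p)=\{x\in X(t):U_t(x,p)\geq U_t(z,p)\text{ for all }z\in B(t,p)\}.
\]
Its elements are not required to be affordable.

\begin{lma}\label{demand}
Assume A.1--A.8.
\begin{itemize}
\item[(i)] For each \(p\in\Delta\), the correspondence \(F_p(t)=D(t,p)\times Y(t)\) is a menu, and \(D(t,p)\) meets \(B(t,p)\) for every \(t\).
\item[(ii)] For each \(t\in T\) and \(q\in\Delta\), the function \(p\mapsto\min q\cdot D(t,p)\) is lower semicontinuous on \(\Delta\).
\item[(iii)] If \(x\in D(t,p)\), then \(p\cdot x\geq w(t,p)\).
\end{itemize}
\end{lma}

\begin{proof}
Give \(X(t)\) the weak topology. By A.3 and A.8,
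\begin{equation}\label{cheap}
p\cdot\eta(t)<p\cdot e(t)\leq w(t,p).
\end{equation}

(i) The set \(B(t,p)\) is compact, and non-empty by \eqref{cheap}. So \(U_t(\cdot,p)\) attains a maximum \(V(t)\) on it. Thus \(D(t,p)=\{x\in X(t):U_t(x,p)\geq V(t)\}\) is compact and meets \(B(t,p)\). By A.7 and \eqref{inf}, \(w(\cdot,p)\) is measurable, so \(B(\cdot,p)\) has a measurable graph by A.6. Then \(V\) is measurable by A.5 and \eqref{inf}. Hence \(D(\cdot,p)\) and \(F_p\) have measurable graphs.

(ii) We claim that \(G=\{(x,p):x\in D(t,p)\}\) is closed in the compact space \(X(t)\times\Delta\). If \((x,p)\notin G\), some \(z\in B(t,p)\) has \(U_t(z,p)>U_t(x,p)\). Move \(z\) slightly toward \(\eta(t)\) within the convex set \(X(t)\), and let \(y\) maximize \(p\) on \(Y(t)\). By A.4(i) and \eqref{cheap} we get
\[
U_t(z,p)>U_t(x,p)\quad\text{and}\quad p\cdot z<p\cdot(e(t)+y).
\]
With \(z\) and \(y\) held fixed, these two inequalities define an open neighborhood of \((x,p)\) that misses \(G\). This proves the claim. For real \(r\), the set \(\{p:\min q\cdot D(t,p)\leq r\}\) is the projection of the compact set \(\{(x,p)\in G:q\cdot x\leq r\}\), so it is closed.

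(iii) We use A.4(ii). If \(x\) maximizes \(U_t(\cdot,p)\) on \(X(t)\), then \(p\cdot x\geq p\cdot(e(t)+y)\) for all \(y\in Y(t)\), as required. Otherwise \(x\) is in the closure of the set of strictly better bundles. Since \(x\in D(t,p)\), each of these costs more than \(w(t,p)\), and so \(p\cdot x\geq w(t,p)\).
\end{proof}

\section{Proof of the Auxiliary Theorem}

\begin{proof}[Proof of the Auxiliary Theorem]
As \(E\times E\) is separable, countably many continuous linear functionals separate its points. List them as \(\ell_1,\ell_2,\dots\), repeating each one infinitely often.

Let \(F_0\) be the given admissible menu. Given an admissible menu \(F_{n-1}\), put
\[
c(t)=\tfrac12\bigl(\min\ell_n(F_{n-1}(t))+\max\ell_n(F_{n-1}(t))\bigr).
\]
This function is measurable by \eqref{inf}, so
\[
F'(t)=\{z\in F_{n-1}(t):\ell_n(z)\leq c(t)\},\quad
F''(t)=\{z\in F_{n-1}(t):\ell_n(z)\geq c(t)\}
\]
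are menus whose union is \(F_{n-1}\). Lemma \ref{split} gives an admissible menu \(F_n\) such that, for every \(t\),
\[
F_n(t)\subset F_{n-1}(t)\quad\text{and}\quad
\diam\ell_n(F_n(t))\leq\tfrac12\diam\ell_n(F_{n-1}(t)).
\]

The set \(\bigcap_n F_n(t)\) is non-empty by weak compactness. Each of our functionals is constant on it, so it is a single point \((f(t),g(t))\). The graph of \((f,g)\) is the intersection of the graphs of the \(F_n\). Hence \(f\) and \(g\) are measurable by Fact \ref{castaing}, and integrable by A.1 and A.2.

By compactness again, every weak neighborhood of \((f(t),g(t))\) contains \(F_n(t)\) for large \(n\). Thus \(m_{F_n}(t,q)\to q\cdot(f(t)-e(t)-g(t))\) for all \(t\) and all \(q\in\Delta\). By \eqref{bound} and dominated convergence,
\[
q\cdot\int_T(f-e-g)\,d\mu=\lim_{n\to\infty}\int_T m_{F_n}(t,q)\,d\mu\leq 0 .
\]
Now apply \eqref{order}.
\end{proof}

\section{Proof of the Main Theorem}

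\begin{proof}[Proof of the Main Theorem]
Step 1: We find \(p\in\Delta\) for which the menu \(F_p\) of Lemma \ref{demand} is admissible.

For \(p,q\in\Delta\), let
\[
\phi(p,q)=\int_T m_{F_p}(t,q)\,d\mu=\int_T\bigl(\min q\cdot D(t,p)-w(t,q)\bigr)\,d\mu .
\]
This function is concave in \(q\), and \(\phi(p,p)\leq 0\) because \(D(t,p)\) meets \(B(t,p)\). If \(p_n\to p\), then Lemma \ref{demand}(ii), \eqref{bound} and the ordinary Fatou lemma give \(\phi(p,q)\leq\liminf_n\phi(p_n,q)\). Since \(\Delta\) is metrizable, \(\phi\) is lower semicontinuous in \(p\). By Fact \ref{fan}(a) there is \(p\in\Delta\) with \(\phi(p,q)\leq 0\) for all \(q\in\Delta\), as required.

\vspace{3mm}
Step 2: We show that any such \(p\) is an equilibrium price.

The Auxiliary Theorem gives integrable functions \(f\) and \(g\), with \(f(t)\in D(t,p)\) and \(g(t)\in Y(t)\), that satisfy equilibrium condition 2. By Lemma \ref{demand}(iii) and the definition of \(w\),
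\[
p\cdot f(t)\geq w(t,p)\geq p\cdot e(t)+p\cdot g(t).
\]
By condition 2, the integral of the left side is at most that of the right side. So both inequalities are equalities almost everywhere, which gives conditions 1 and 4. Since \(f(t)\in D(t,p)\), every bundle strictly better than \(f(t)\) costs more than \(w(t,p)\). This gives condition 3.
\end{proof}

\section{Concluding Remarks}

\noindent\textbf{Remark 1 }
The proof also describes all equilibrium prices under A.1--A.8. If \((p,f,g)\) is an equilibrium, conditions 3 and 4 put \((f(t),g(t))\) in \(F_p(t)\) almost everywhere, and condition 2 then gives \(\phi(p,q)\leq 0\) for all \(q\). Step 2 is the converse. The set of equilibrium prices is therefore \(\bigcap_{q\in\Delta}\{p\in\Delta:\phi(p,q)\leq 0\}\), and in particular it is weak* compact.

\vspace{2mm}
\noindent\textbf{Remark 2 }
We claim no novelty for the statement of the Auxiliary Theorem. It also follows, by a separation argument, from the convexity and weak compactness of integrals of correspondences proved in \cite{pod2008,sy}. Lemma \ref{split} and Section 5 make those theorems unnecessary here. The only compactness in a space of functions on \(T\) that we use is that of \(\{\lambda\in L^\infty(\mu):0\leq\lambda\leq 1\}\), and the ordinary Fatou lemma takes the place of the upper semicontinuity of aggregate demand.

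\end{document}
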